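\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,bm,stmaryrd}
\usepackage[noadjust]{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\C}{\bm{C}}
\newcommand{\tX}{\underline{\bm{X}}}
\newcommand{\tY}{\underline{\bm{Y}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cpd}[1]{\llbracket #1\rrbracket}

\begin{document}

\title{Tensor Completion from Regular Samples:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reconstructing a signal from few, regularly placed samples is a basic goal
of signal processing. Kanatsoulis, Fu, Sidiropoulos and Ak\c{c}akaya showed
that a generic low-rank tensor is determined by regular samples of its
slabs, fibers or entries. The difficult part of their argument is a cited
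uniqueness theorem for the canonical polyadic decomposition, whose proof
rests on the geometry of secant varieties and on several inductions. In
this work, we prove all three generic reconstruction guarantees, including
the uniqueness theorem behind them, from linear algebra and textbook facts
on algebraic independence. The core is one explicit linear system, which is
solved by inspection after tiling a grid with dominoes. No induction,
projective geometry or computer check is needed. The proof covers the full
range of the original statements and removes their rounding of the rank to
a power of two.
\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{very} sampling theorem trades knowledge about a signal for
a smaller number of measurements. Shannon--Nyquist theory \cite{shannon}
assumes limited bandwidth and takes equispaced samples. Compressive sensing
\cite{crt} and low-rank matrix completion \cite{cr} assume sparsity or low
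rank, and usually sample at random. Kanatsoulis, Fu, Sidiropoulos and
Ak\c{c}akaya \cite{kfsa} showed that for tensors, low rank is compatible
with regular sampling. Their main result \cite[Theorems 3--5]{kfsa} comes
in three versions, for slabs, fibers and entries. It says that a generic
tensor of rank $F$ is determined by suitably overlapping sub-tensors, once
the products of pairs of their dimensions reach $4\bar F$. Here $\bar F$
denotes $F$ rounded up to a power of two.

Joining the sub-tensors is easy. The difficulty is to show that a
sub-tensor has a unique \emph{canonical polyadic decomposition} (CPD), at a
rank that can be quadratic in its dimensions. This leads to our question.
\textit{Can the reconstruction guarantee be proved by a short elementary
argument that takes no uniqueness theorem for granted?} We show that it
can.

Several routes to uniqueness are known for an $I\times J\times K$ tensor
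with $I\ge J\ge K$. Kruskal's theorem \cite{kruskal} (see \cite{bl} for a
recent proof) and the parameter counts of Domanov and De~Lathauwer
\cite{ddl} reach only ranks that are linear in the dimensions. The result
used in \cite{kfsa} is that of Chiantini and Ottaviani \cite{co}, which
covers
\begin{equation}\label{eq:co}
F\le 2^{\lfloor\log_2J\rfloor+\lfloor\log_2K\rfloor-2}.
\end{equation}
Its proof combines Terracini's lemma with a four-parameter notion of weak
defectivity, carried through a sequence of inductions. Another route joins
the nondefectivity theorem of \cite{bc} to the geometric identifiability
theorem of \cite{mm}. Nearest to our argument are Strassen \cite{strassen}
and Bocci, Chiantini and Ottaviani \cite[Sec.~6]{bco}. The latter paper
extends Strassen's bound $F\le IJK/(I+J+K-2)-I$ to all formats with
$K\ge4$. It sets one slab aside, and then applies the tangency criterion of
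\cite{co} and the generalized trisecant lemma of \cite{cc}. That bound is
stronger than ours when $K$ is large, but it leaves out the thin
sub-tensors that regular sampling also produces.

\noindent\textbf{Contributions:}
We give a self-contained proof of generic uniqueness for $F\le JK/4$, and
deduce \cite[Theorems 3--5]{kfsa} with $F$ in place of $\bar F$. The
contribution is the simplicity of the proof, and not a new record for the
rank. A single domino tiling replaces the inductions and handles all sizes
and parities at once. A count of algebraically independent numbers replaces
the analysis of tangency.

Several ideas are borrowed. Distributing the rank-one terms among blocks of
slabs is the splitting method of \cite{strassen,bcs,aop}. Setting one slab
aside comes from \cite{strassen,bco}, and extra data are used in a similar
way to pass from finite to unique completability in \cite{pbn,aw}.
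Lemma~\ref{lem:rankone} is a known case of the generalized trisecant lemma
\cite{cc}, which we prove by a parameter count in the spirit of \cite{ddl}.
The alignment of the sub-tensors follows \cite{kfsa}. None of the results
of these works is assumed below.

\section{Algebraic Preliminaries}

A third-order tensor $\tX\in\mathbb{C}^{I\times J\times K}$, with
$I,J,K\ge2$, has horizontal slabs $\tX(i,:,:)$ and frontal slabs
$\tX(:,:,k)$. For factor matrices $\A,\B,\C$ with columns
$\bm a_f,\bm b_f,\bm c_f$, $f=1,\dots,F$, we write
\[
\cpd{\A,\B,\C}=\sum_{f=1}^F\bm a_f\circ\bm b_f\circ\bm c_f,
\]
where $\circ$ is the outer product. The $i$-th horizontal slab of this
tensor is $\sum_f\A(i,f)\,\bm b_f\bm c_f^T$. The decomposition is
\emph{essentially unique} if every decomposition with $F$ terms arises from
it by permuting the terms and multiplying the three vectors of each term by
scalars with product one. In that case the rank is $F$, since a shorter
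decomposition could be padded with zeros.

We call the factors \emph{generic} if their entries are algebraically
independent over $\mathbb{Q}$, i.e., if no nonzero polynomial with rational
coefficients vanishes at them. There are countably many such polynomials,
and each vanishes on a null set. Hence factors drawn from any jointly
absolutely continuous distribution are generic almost surely. Deleting rows
preserves genericity. We use three standard facts.

\begin{itemize}
\item[(F1)] A matrix of polynomials with rational coefficients attains its
largest rank at every generic point, because a minor that is nonzero
somewhere is a nonzero polynomial. In particular, for generic factors and
$F\le JK$, the matrices $\bm b_f\bm c_f^T$ are linearly independent, since
they can be specialized to distinct matrix units.

\item[(F2)] If the Jacobian of a polynomial map with rational coefficients
has rank at least $N$ at some point, then $N$ coordinates of its value at a
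generic point are algebraically independent over $\mathbb{Q}$. Indeed, $N$
of the coordinate functions map onto a set containing a ball in
$\mathbb{C}^N$, so they satisfy no polynomial relation.

\item[(F3)] Let $\mathbb{E}$ be a subfield of $\mathbb{C}$, and let
$y_1,\dots,y_N\in\mathbb{E}(z_1,\dots,z_M)$ be algebraically independent
over $\mathbb{E}$. Then $N\le M$. If $N=M$, every $z_m$ is algebraic over
$\mathbb{E}(y_1,\dots,y_N)$. This is the invariance of transcendence degree
\cite[Ch.~VIII, \S1]{lang}.
\end{itemize}

The uniqueness result that we need is the following.

\begin{Theorem}\label{thm:cpd}
Let $\tX=\cpd{\A,\B,\C}\in\mathbb{C}^{I\times J\times K}$ have generic
factors with $F$ columns, where $I,J,K\ge2$. If $\min\{IJ,JK,IK\}\ge4F$,
then this decomposition is essentially unique.
\end{Theorem}

Appendix~\ref{app:cpd} contains the proof.

\section{Reconstruction under Regular Sampling}

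Throughout this section $\tX=\cpd{\A,\B,\C}$ has generic factors with $F$
columns. A \emph{candidate} is any triple $\A^\star,\B^\star,\C^\star$ of
complex matrices of the same sizes such that
$\cpd{\A^\star,\B^\star,\C^\star}$ agrees with $\tX$ on the sampled
entries. Candidates need not be generic. The samples \emph{determine} $\tX$
if $\cpd{\A^\star,\B^\star,\C^\star}=\tX$ for every candidate. Since
genericity holds almost surely and $\bar F\ge F$,
Theorems~\ref{thm:slab}, \ref{thm:fiber} and \ref{thm:entry} below imply
Theorems 3, 4 and 5 of \cite{kfsa}, respectively.

\subsection{Strategy and Insight}

The factors of a sub-tensor $\tX(\cS_1,\cS_2,\cS_3)$ consist of rows of
$\A,\B,\C$. Theorem~\ref{thm:cpd} identifies these rows up to permutation
and scaling, and the overlaps between sub-tensors make the ambiguities
agree.

To see why Theorem~\ref{thm:cpd} holds, let $I\ge J\ge K$, and let $\cL$ be
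the span of the matrices $\bm b_f\bm c_f^T$. The first $J-1$ horizontal
slabs already contain as many independent numbers as their decomposition
has free parameters. The span $\cL^\star$ of any competing decomposition
therefore depends algebraically on those slabs. The next slab is a fresh
generic element of $\cL$, so it can lie in $\cL^\star$ only if
$\cL^\star=\cL$. Finally, the only rank-one matrices in $\cL$ are the
multiples of the $\bm b_f\bm c_f^T$.

\subsection{Slab sampling}

Here one observes $I_1\ge2$ horizontal slabs and $K_2\ge2$ frontal slabs,
i.e.,
\[
\tY_1=\tX(\cS_1,:,:),\qquad \tY_2=\tX(:,:,\cS_3),
\]
with $|\cS_1|=I_1$ and $|\cS_3|=K_2$. The index sets are arbitrary and may
be equispaced.

\begin{Theorem}\label{thm:slab}
The slab samples determine $\tX$ if
\begin{align*}
&\min\{I_1J,\,JK,\,I_1K,\,4JK_2\}\ge4F,\quad\text{or}\\
&\min\{IJ,\,JK_2,\,IK_2,\,4I_1J\}\ge4F.
\end{align*}
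\end{Theorem}

See Appendix~\ref{app:slab} for the proof. One sub-tensor supplies two
complete factors, and the other gives a linear system for the third.

\subsection{Fiber sampling}

Now one observes $D$ patterns $\tY_d=\tX(\cS_1^{(d)},\cS_2^{(d)},:)$, of
size $I_d\times J_d\times K$. The sampling rules of \cite{kfsa} ask that
$I_d,J_d\ge2$, that each row index and each column index occur in some
pattern, and that the patterns form an overlapping chain. The last rule
means that the graph which joins two patterns when they share a row index
or a column index is connected.

\begin{Theorem}\label{thm:fiber}
Fiber samples obeying these rules determine $\tX$ if
$\min\{I_dJ_d,\,J_dK,\,I_dK\}\ge4F$ for every $d$.
\end{Theorem}

We prove this in Appendix~\ref{app:glue}.

\begin{Remark}
The chain of \cite{kfsa} must be understood as connected. It is not enough
that every pattern meets some other pattern. Suppose that the patterns fall
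into two families with no row or column index in common. Doubling the rows
of $\A$ and halving the rows of $\B$ used by one family then preserves all
samples and changes $\tX$.
\end{Remark}

\subsection{Entry sampling}

In the most general mechanism the patterns are
$\tY_d=\tX(\cS_1^{(d)},\cS_2^{(d)},\cS_3^{(d)})$, of size
$I_d\times J_d\times K_d$. Call two patterns \emph{linked} if they share at
least two indices in one mode and at least one index in another. The rules
of \cite{kfsa} ask that $I_d,J_d,K_d\ge2$, that each index of each mode
occur in some pattern, and that the links chain the patterns together,
i.e., form a connected graph.

\begin{Theorem}\label{thm:entry}
Entry samples obeying these rules determine $\tX$ if
$\min\{I_dJ_d,\,J_dK_d,\,I_dK_d\}\ge4F$ for every $d$.
\end{Theorem}

This is also proved in Appendix~\ref{app:glue}. Two shared indices match
the rank-one terms of linked patterns, and a shared index in a second mode
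matches their scaling.

\section{Scope and Insights}

The proof closes a small gap in \cite{kfsa}, whose hypotheses do not always
imply the condition \eqref{eq:co} that is invoked there. For example, a
$12\times12\times12$ pattern with $F=31$ satisfies $144\ge4\bar F=128$,
whereas \eqref{eq:co} stops at $F=16$. Theorem~\ref{thm:cpd} covers this
pattern up to $F=36$.

Removing the rounding can also save samples. Consider a
$512\times512\times513$ tensor of rank $F=600$, with $K_2=2$ frontal slabs
observed. The condition of \cite{kfsa} asks for $I_1=8$ horizontal slabs,
and Theorem~\ref{thm:slab} asks for $I_1=5$.

Real factors with a joint density are almost surely generic too, so all
four theorems apply to them, even against complex candidates. The
deterministic companions \cite[Theorems 6, 7]{kfsa}, which assume Kruskal's
condition, are separate statements and are not treated here.

\section{Conclusion}

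We gave an elementary and self-contained proof that generic low-rank
tensors are determined by regular slab, fiber or entry samples. It needs
one tiling, two parameter counts and an alignment of overlapping patterns,
and it works with the rank itself in place of the next power of two.

\appendices

\section{Proof of Theorem \ref{thm:cpd}}\label{app:cpd}

Order the modes so that $I\ge J\ge K\ge2$. The hypothesis becomes
$4F\le JK$, and it is in force in both lemmas below. Set $N=F(2J+K-3)$.

\begin{Lemma}\label{lem:tiling}
The first $J-1$ horizontal slabs of $\tX$ contain $N$ entries that are
algebraically independent over $\mathbb{Q}$.
\end{Lemma}

\begin{IEEEproof}
Put $p=\lfloor J/2\rfloor$, $q=\lceil J/2\rceil$ and
$h=\lceil K/2\rceil\le q$. Since $\{J-1,J\}=\{2p,2q-1\}$, we may exchange
the first two modes if necessary and regard these slabs as a
$2p\times(2q-1)\times K$ tensor. In this proof $\A,\B,\C$ denote variable
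factors of that format. They have $N+2F$ entries in total. By (F2), it
suffices to find one point at which the Jacobian of
$(\A,\B,\C)\mapsto\cpd{\A,\B,\C}$ has a kernel of dimension at most $2F$.

\emph{Splitting.}
We have $F\le\lfloor J^2/4\rfloor=pq$. We also have
$F\le p(\lfloor K/2\rfloor+1)$, because
\[
4p(\lfloor K/2\rfloor+1)\ge(J-1)(K+1)\ge JK-1\ge4F-1.
\]
Hence $\{1,\dots,F\}$ can be partitioned into $p$ groups $\cG_g$, possibly
empty, each of size at most $\min\{q,\lfloor K/2\rfloor+1\}$. For
$f\in\cG_g$, let $\bm a_f$ equal $\bm u_f=[1,f]^T$ in positions $2g-1,2g$,
and zero elsewhere. Any two of the $\bm u_f$ are linearly independent.

Let $\bm\beta_f,\bm\gamma_f$ be the variations of $\bm b_f,\bm c_f$, and
let $\bm\alpha_f^g\in\mathbb{C}^2$ be the variation of $\bm a_f$ in
positions $2g-1,2g$. On slabs $2g-1,2g$, the kernel equations are
\begin{equation}\label{eq:block}
\sum_{f=1}^F\bm\alpha_f^g\circ\bm b_f\circ\bm c_f
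+\sum_{f\in\cG_g}\bm u_f\circ
(\bm\beta_f\circ\bm c_f+\bm b_f\circ\bm\gamma_f)=\bm0.
\end{equation}
These $p$ systems have disjoint sets of unknowns. For each $g$ separately,
we will choose $\B,\C$ so that the solution space of \eqref{eq:block} has
dimension at most $2|\cG_g|$. By (F1), generic $\B,\C$ then achieve this
for all $g$ at once, and the dimensions add up to at most $2F$.

\emph{Tiling.}
Fix $g$, drop it from the notation, and relabel the terms so that
$\cG_g=\{1,\dots,s\}$. Note that $s\le2q-1$ and $s\le K$, with $s<K$ if $K$
is odd. For $f\le s$, let $\bm b_f$ and $\bm c_f$ be the $f$-th unit
vectors. Cut every row $j>s$ of the $(2q-1)\times K$ grid into $h$ tiles:
dominoes on columns $\{1,2\},\{3,4\},\dots$, and a single cell on column
$K$ if $K$ is odd. There are at least $F-s$ tiles, since $s,h\le q$ gives
\[
s+(2q-1-s)h\ge q+(q-1)h\ge qh\ge JK/4\ge F.
\]
Give each $f>s$ its own tile, and let $\bm b_f\bm c_f^T$ be the indicator
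matrix of that tile (Fig.~\ref{fig:tiles}). The $F$ matrices
$\bm b_f\bm c_f^T$ now have disjoint supports.

\begin{figure}[t]
\[
\begin{array}{|c|c|c|c|c|c|}
\hline
1& & & & & \\ \hline
 &2& & & & \\ \hline
 & &3& & & \\ \hline
4&4&5&5&6&6\\ \hline
7&7&8&8&9&9\\ \hline
\end{array}
\]
\caption{The tiling for $J=K=6$, $F=9$ and $s=3$. The cells marked $f$ form
the support of $\bm b_f\bm c_f^T$.}
\label{fig:tiles}
\end{figure}

\emph{Solving.}
At cell $(j,k)$, system \eqref{eq:block} is the equation
\begin{equation}\label{eq:cell}
\bm\alpha_f+\bm\beta_k(j)\,\bm u_k+\bm\gamma_j(k)\,\bm u_j=\bm0
\end{equation}
in $\mathbb{C}^2$. The first term is present only if the cell lies in the
support of some $\bm b_f\bm c_f^T$, the second only if $k\le s$, and the
third only if $j\le s$.

On the tile of a term $f>s$, the third term is absent. If the tile has a
column $k>s$, then \eqref{eq:cell} reads $\bm\alpha_f=\bm0$ there.
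Otherwise the tile is a domino on columns $k,k+1\le s$. Then $\bm\alpha_f$
is a multiple of both $\bm u_k$ and $\bm u_{k+1}$, and again
$\bm\alpha_f=\bm0$.

The first term of \eqref{eq:cell} thus vanishes whenever $j\ne k$. By the
pairwise independence of the $\bm u_f$, all unknowns $\bm\beta_k(j)$ and
$\bm\gamma_j(k)$ with $j\ne k$ are zero. Finally, for $f\le s$, cell
$(f,f)$ gives $\bm\alpha_f=-(\bm\beta_f(f)+\bm\gamma_f(f))\,\bm u_f$. A
solution is therefore determined by the $2s$ numbers
$\bm\beta_f(f),\bm\gamma_f(f)$.
\end{IEEEproof}

We return to the generic factors of $\tX$. Let $\cL$ be the span of the
$J\times K$ matrices $\bm b_f\bm c_f^T$. By (F1), $\dim\cL=F$.

\begin{Lemma}\label{lem:rankone}
Every rank-one matrix in $\cL$ is a multiple of some $\bm b_f\bm c_f^T$.
\end{Lemma}

\begin{IEEEproof}
After scaling the matrix and relabeling the terms, write it as
\begin{equation}\label{eq:rankone}
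\bm v\bm w^T=\sum_{f=1}^{t}x_f\,\bm b_f\bm c_f^T,
\end{equation}
where all $x_f\ne0$, and each of $\bm v,\bm w$ has an entry equal to $1$.
If $t\le K$, then both $\bm b_1,\dots,\bm b_t$ and $\bm c_1,\dots,\bm c_t$
are linearly independent. The right-hand side then has rank $t$, so $t=1$.

Suppose that $t>K$. The matrix $[x_1\bm c_1,\dots,x_K\bm c_K]$ is
invertible, so \eqref{eq:rankone} can be solved for
$\bm b_1,\dots,\bm b_K$. Let $\mathbb{E}$ be the field generated by the
entries of $\C$ and of the other columns of $\B$. The $JK$ entries of
$\bm b_1,\dots,\bm b_K$ are algebraically independent over $\mathbb{E}$.
They are also rational functions over $\mathbb{E}$ of the $x_f$ and the
$J+K-2$ remaining entries of $\bm v,\bm w$. By (F3), $JK\le t+J+K-2$. Hence
$t>(J-1)(K-1)\ge JK/4\ge F$, which is impossible.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:cpd}]
Let $\tX=\cpd{\A^\star,\B^\star,\C^\star}$ be any decomposition with $F$
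terms. By moving scalars into $\A^\star$, we may assume that each column of
$\B^\star$ and of $\C^\star$ has an entry equal to $0$ or $1$. Apart from
these $2F$ entries, $\B^\star$, $\C^\star$ and the first $J-1$ rows of
$\A^\star$ have exactly $N$ entries. The field that they generate contains
all entries of the first $J-1$ slabs of $\tX$. By Lemma~\ref{lem:tiling}
and (F3), they are algebraic over the field generated by those slabs.

Let $\mathbb{K}\subset\mathbb{C}$ be the algebraic closure of the field
generated by $\B$, $\C$ and the first $J-1$ rows of $\A$. We have just
shown that $\B^\star$ and $\C^\star$ have entries in $\mathbb{K}$. The span
$\cL^\star$ of the matrices $\bm b_f^\star\bm c_f^{\star T}$ is therefore
the common zero set of linear forms with coefficients in $\mathbb{K}$. Let
$\ell$ be one of these forms. The $J$-th slab of $\tX$ lies in $\cL^\star$,
so
\[
0=\ell\big(\tX(J,:,:)\big)=\sum_{f=1}^F\A(J,f)\,\ell(\bm b_f\bm c_f^T).
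\]
The numbers $\ell(\bm b_f\bm c_f^T)$ belong to $\mathbb{K}$, while the
numbers $\A(J,f)$ are algebraically independent over $\mathbb{K}$ by
genericity. Hence every $\ell(\bm b_f\bm c_f^T)$ is zero, and
$\cL\subseteq\cL^\star$.

Since $\dim\cL=F\ge\dim\cL^\star$, the matrices
$\bm b_f^\star\bm c_f^{\star T}$ form a basis of $\cL$. By
Lemma~\ref{lem:rankone}, they are nonzero multiples of the
$\bm b_f\bm c_f^T$ in some order. After permuting and rescaling the terms,
$\B^\star=\B$ and $\C^\star=\C$. Comparing the coefficients of each
horizontal slab in this basis gives $\A^\star=\A$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:slab}}\label{app:slab}

Assume the first condition and take any candidate. Theorem~\ref{thm:cpd}
applies to $\tY_1$.\footnote{If the matrix case $J=1$ is admitted, argue
directly. Since $I_1,K\ge F$, the slabs of $\tY_1$ span the $F$-dimensional
space $\cL$, so $\cL^\star=\cL$. Since $K_2\ge F$, an element of $\cL$ is
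determined by its entries in $\cS_3$.} We may therefore permute and rescale
the terms of the candidate, without changing its tensor, so that
$\B^\star=\B$ and $\C^\star=\C$. Agreement on $\tY_2$ now says that, for
every $i$,
\[
\sum_{f=1}^F\big(\A^\star(i,f)-\A(i,f)\big)\,
\bm b_f\,\bm c_f(\cS_3)^T=\bm0.
\]
These $J\times K_2$ matrices are linearly independent by (F1), since
$F\le JK_2$. Thus $\A^\star=\A$. Under the second condition, exchange the
first and third modes. \hfill\IEEEQED

\section{Proof of Theorems \ref{thm:fiber}, \ref{thm:entry}}\label{app:glue}

Fiber patterns share all $K\ge2$ indices of the third mode, so two of them
are linked as soon as they share a row or column index. It therefore
suffices to prove Theorem~\ref{thm:entry}.

Take any candidate and apply Theorem~\ref{thm:cpd} to each $\tY_d$. This
gives permutations $\pi_d$, and scalars with
$\lambda_{df}\,\mu_{df}\,\nu_{df}=1$, such that
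\begin{equation}\label{eq:local}
\begin{aligned}
\A^\star(i,f)&=\lambda_{df}\,\A(i,\pi_d(f)),& i&\in\cS_1^{(d)},\\
\B^\star(j,f)&=\mu_{df}\,\B(j,\pi_d(f)),& j&\in\cS_2^{(d)},\\
\C^\star(k,f)&=\nu_{df}\,\C(k,\pi_d(f)),& k&\in\cS_3^{(d)}.
\end{aligned}
\end{equation}
Let $d$ and $e$ be linked. By symmetry of the modes, suppose that they
share indices $i\ne i'$ in the first mode and $j$ in the second. Generic
entries are nonzero, so
\[
\frac{\A(i,\pi_d(f))}{\A(i',\pi_d(f))}
=\frac{\A^\star(i,f)}{\A^\star(i',f)}
=\frac{\A(i,\pi_e(f))}{\A(i',\pi_e(f))}.
\]
The $F$ ratios $\A(i,m)/\A(i',m)$ are distinct by genericity, and hence
$\pi_d=\pi_e$. Equation \eqref{eq:local} at $i$ and at $j$ then gives
$\lambda_{df}=\lambda_{ef}$ and $\mu_{df}=\mu_{ef}$. Both products equal
one, so $\nu_{df}=\nu_{ef}$ as well.

By connectivity, the permutation and the scalars do not depend on $d$.
Every index occurs in some pattern, so \eqref{eq:local} holds for all
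$i,j,k$. Multiplying its three lines and summing over $f$ gives
$\cpd{\A^\star,\B^\star,\C^\star}=\tX$. \hfill\IEEEQED

\end{document}
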